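# Identifying Causal Effects When a Single Proxy Also Affects the Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** One proxy of an unobserved confounder identifies causal effects if its error mechanism is known and complete (Vollmer, Pfister and Weichwald, 2026). This requires that the proxy has no effect on the treatment. We determine how far the result extends when that one edge is allowed, and give a necessary and sufficient replacement for completeness. For a confounder with $k$ levels and a treatment with $\ell$ levels, generic identifiability holds exactly when the proxy has at least $\ell k$ levels and the outcome at least $k$. For a $k$-dimensional confounder and unimodal additive noise, $k$ proxy dimensions never guarantee identifiability, while $k+1$ can. Under Gaussian noise, an arbitrarily weak edge turns the identified value of the average effect into an interval. For non-degenerate models with one extra proxy dimension, its length is exactly the probability that the noise-free proxy lies in the interior of the convex hull of its range. Finally, for Hölder exponents $\alpha,\beta\le1$ of the treatment and outcome mechanisms, no smooth link permits estimation faster than $(\log n)^{-(\alpha+\beta)/4}$ under Gaussian noise. A quadratic link attains this rate.

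## 1 Introduction

When a common cause $U$ of a treatment $X$ and an outcome $Y$ is unobserved, a noisy measurement $W$ of it is often available. Vollmer et al. (2026), extending Pearl (2010) and Kuroki and Pearl (2014), show that such a proxy identifies the causal effect if the distribution of $W$ given $U$ is known and complete. Their SPICE condition verifies completeness for $W=b(U)+E$, with an injective link $b$ and a noise $E$ whose Fourier transform has no zeros. The proxy needs only as many levels, or dimensions, as the confounder.

Their graph has no edge from $W$ to $X$. This edge is hard to exclude in the applications they suggest: school grades enter the choice of school track, and performance scores enter the choice of cancer therapy. We allow the edge and prove matching positive and negative results.

1. Identifiability for all models with overlap holds if and only if the error mechanism is *anchored*, meaning that suitable proxy values locate the confounder almost with certainty (Theorem 1).
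2. For discrete variables, the threshold for generic identifiability rises from $k$ to $\ell k$ proxy levels (Theorem 2).
3. For unimodal additive noise, the smallest dimension in which anchoring is possible is $k+1$. Laplace noise fails in every dimension (Theorems 3 and 4).
4. For Gaussian noise, we compute what is lost to an arbitrarily weak edge (Theorem 5). With a linear link, only the bounds of Manski (1990) remain, and these do not use the proxy.
5. We find the best estimation rate that a smooth link permits under Gaussian noise (Theorem 6).

The closest single proxy results concern two special situations. Eckles et al. (2020) use a known error mechanism when the treatment is a threshold function of the proxy alone, so that there is no edge $U\to X$. Ghassami et al. (2023) derive bounds from a proxy that may affect the treatment, without a known mechanism. Point identification with both edges into $X$ is available if there is a second proxy that does not affect the treatment (Miao et al., 2018), or a block of the proxy with this property (Jung, 2026). Here the treatment may depend on the confounder and on every coordinate of the proxy.

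Several ideas that we use are known. Learning from extreme observations is identification at infinity (Chamberlain, 1986; Heckman, 1990), and Bodik and Thams (2026) use extreme proxy values for deconfounding. Anchoring is a version of separability in matrix factorisation (Donoho and Stodden, 2003) and of unbounded beliefs in social learning (Smith and Sørensen, 2000). In the latter setting, Kartik et al. (2022) point out that a scalar Gaussian signal cannot single out an intermediate state. Hiding information in a fine partition of a continuous variable is a device of Robins and Ritov (1997) and Shah and Peters (2020). To our knowledge, the thresholds, the convex hull formula and the rates are new.

Section 2 defines the model. Section 3 treats identifiability and Section 4 estimation. Section 5 works through an example and Section 6 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\mathbb E[V;A]=\mathbb E[V1_A]$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

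## 2 Treatment-Proxy Structural Causal Model

**Definition 1 (treatment-proxy structural causal model).** A TP-SCM $M$ consists of the assignments
$$U\leftarrow N_U,\qquad W\leftarrow f_W(U,E),\qquad X\leftarrow f_X(U,W,N_X),\qquad Y\leftarrow f_Y(U,X,N_Y),$$
with measurable functions and mutually independent noise terms. The confounder has a density with respect to a fixed $\sigma$-finite measure $\mu$ on $\mathcal U$, the treatment takes values in a finite set $\mathcal X$, and $Y$ is real. We write
$$\pi(x\mid u,w)=P(f_X(u,w,N_X)=x),\qquad m_x(u)=\mathbb E[f_Y(u,x,N_Y)].$$
We call $M$ *edge-free* if $\pi$ does not depend on $w$.

Edge-free models have the graph of Vollmer et al. (2026). Any choice of the four conditional distributions defines a TP-SCM, and we specify models in this way. We do not require positivity, but in all our counterexamples the conditional probabilities of $X$ and $Y$ are bounded away from zero.

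**Setting 1.** We observe independent copies of $(W,X,Y)$ from a TP-SCM $M_0$. The error mechanism $p_{W\mid U}$ is known and complete. That is, if $\delta\in L_1(\mu)$ and $\int p_{W\mid U}(\cdot\mid u)\delta(u)\,\mu(du)=0$ almost everywhere, then $\delta=0$ almost everywhere.

**Definition 2 (causal function).** The causal function is $\theta^M(x)=\mathbb E^M[m_x(U)]$, which we assume to exist. For a binary treatment, $\mathrm{ACE}^M=\theta^M(1)-\theta^M(0)$.

## 3 Identifiability of the Causal Function

**Definition 3 (identifiability).** Let $\mathcal M(M_0)$ be the set of TP-SCMs with the same error mechanism and the same distribution of $(W,X,Y)$ as $M_0$. The causal function is identifiable if $\theta^M=\theta^{M_0}$ for all $M\in\mathcal M(M_0)$.

By completeness, all models in $\mathcal M(M_0)$ share the distribution of $(U,W)$. The difficulty is that the error mechanism within a treatment group is no longer known. The following property of $(U,W)$ resolves it.

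**Definition 4 (anchored error mechanism).** A measurable set $A\subseteq\mathcal U$ is *anchored* if every measurable $S\subseteq A$ with $P(U\in S)>0$ satisfies
$$\operatorname{ess\,sup}\,P(U\in S\mid W)=1.$$
The error mechanism is anchored at $P_U$ if $\mathcal U$ is anchored.

We say that a model has *overlap* if there is $\eta>0$ with $P(X=x\mid W)\ge\eta$ almost surely for all $x$. This is a property of the observed distribution.

**Theorem 1 (anchoring is necessary and sufficient).** Fix a complete error mechanism and a distribution $P_U$.

1. Let $M_0$ have overlap and let $A$ be anchored. Then $m_x^M(u)=m_x^{M_0}(u)$ for all $M\in\mathcal M(M_0)$, all $x$ and $P_U$-almost all $u\in A$. In particular, if the mechanism is anchored, the causal function is identifiable.
2. If the mechanism is not anchored, there is an edge-free $M_0$ with overlap and binary $X,Y$ whose ACE is not identifiable.

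We prove Theorem 1 in Appendix A.

### 3.1 Discrete Confounders and Proxies

Let $U,W,X,Y$ take $k,d,\ell,s\ge2$ values, respectively. Without the edge, an error matrix of rank $k$ identifies the causal function, so $d=k$ suffices. An error matrix with positive entries is never anchored, so with the edge some models are not identifiable. It can still happen that almost all models are. Here "almost all" refers to Lebesgue measure on the conditional probabilities of $X$ given $(U,W)$ and of $Y$ given $(U,X)$.

**Theorem 2 (threshold for discrete confounders).** Fix a positive distribution of $U$ and a positive error matrix of rank $k$.

1. If $d\ge\ell k$ and $s\ge k$, the causal function is identifiable for almost all models.
2. If $d<\ell k$ or $s<k$, then for almost all models no value $\theta(x)$ is identifiable.

The proof is in Appendix B. It gives a checkable sufficient condition: the observed table of $W$ against $(X,Y)$ has rank $\ell k$. For a binary confounder, treatment and outcome, four proxy levels suffice generically and three do not.

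### 3.2 Continuous Confounders and Proxies

**Assumption 1 (regular SPICE model).** The set $\mathcal U\subseteq\mathbb R^k$ is open, and $U$ has a Lebesgue density that is positive and continuous on $\mathcal U$. The proxy is $W=b(U)+E$, where $b:\mathbb R^k\to\mathbb R^d$ is Borel, injective, and continuously differentiable on $\mathcal U$. The noise has a density $p_E$ whose Fourier transform has no zeros.

Every such mechanism is complete (Vollmer et al., 2026). Call $p_E$ *unimodal* if it is non-increasing along every ray from some point. This covers all log-concave densities and all unimodal densities on the line.

**Theorem 3 (error mechanisms that are not anchored).** Under Assumption 1, the mechanism is not anchored in either of the following cases.

1. $d=k$ and $p_E$ is unimodal.
2. $\log p_E$ is Lipschitz on $\mathbb R^d$, as for Laplace, logistic, Cauchy and Student noise. Here $b$ and $d$ are arbitrary.

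For Gaussian noise, the answer depends on the geometry of the link. Define
$$I=\{u\in\mathcal U:\ b(u)\text{ lies in the relative interior of the convex hull of }b(\mathcal U)\}.$$
We have $I=\mathcal U$ if $b$ is affine, and also if $d=k$, by invariance of domain. We call $b$ a *curved graph* if $d=k+1$ and $b(u)=(u,\varphi(u))$, where $\varphi\in C^2(\mathcal U)$ and $\det\nabla^2\varphi\ne0$ almost everywhere.

**Theorem 4 (an anchored error mechanism in dimension $k+1$).** Let Assumption 1 hold with $E\sim\mathcal N(0,\Sigma)$.

1. If $I\neq\emptyset$, the mechanism is not anchored.
2. If $b$ is a curved graph, then $\mathcal U\setminus I$ is anchored.

In particular, the mechanism is anchored for $b(u)=(u,\|u\|^2/2)$.

We prove Theorems 3 and 4 in Appendices C and D. With the quadratic link, the causal function is identifiable for every assignment rule with overlap and every outcome, including binary ones.

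Next we ask how much is lost without anchoring. Suppose that the data come from an edge-free model, but the analyst only assumes that the edge is weak. For a binary treatment, define the *strength* of the edge as
$$\sup_{u,w,w'}|\pi(1\mid u,w)-\pi(1\mid u,w')|.$$
Let $\mathcal J_\varepsilon$ be the closure of the set of values $\mathrm{ACE}^M$, over all $M\in\mathcal M(M_0)$ of strength at most $\varepsilon$. Strength zero is the situation of Vollmer et al. (2026). The next result describes the limit $\varepsilon\downarrow0$.

**Theorem 5 (the cost of an arbitrarily weak edge).** Let Assumption 1 hold with $E\sim\mathcal N(0,\Sigma)$. Let $M_0$ be edge-free with $X,Y\in\{0,1\}$, and let $P(X=x,Y=y\mid U)$ be bounded away from zero for all $x,y$. Assume that $1,m_0,m_1$ are linearly independent in $L_2$ of every ball in $\mathcal U$. With all quantities computed under $M_0$, set $\Delta=\mathbb E[m_1(U)-m_0(U);\,U\notin I]$ and
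$$\mathcal J=\big[\Delta-P(X\ne Y,\,U\in I),\ \ \Delta+P(X=Y,\,U\in I)\big].$$

1. For every link, $\mathcal J\subseteq\mathcal J_\varepsilon$ for all $\varepsilon>0$.
2. If $d=k$, or $b$ is affine, or $b$ is a curved graph, then $\bigcap_{\varepsilon>0}\mathcal J_\varepsilon=\mathcal J$.

The proof is in Appendix E. The interval $\mathcal J$ has length $P(U\in I)$. If $d=k$ or $b$ is affine, it equals Manski's interval $[-P(X\ne Y),P(X=Y)]$, however small the noise is.

## 4 Estimation of the Causal Function

For the quadratic link, identification has an explicit form. Let $W=(W_1,W_2)=(U,\|U\|^2/2)+E$, with standard Gaussian $E$. For $\lambda>0$, define the weight
$$g_\lambda(w)=(1+\lambda)^{-k/2}\exp\Big(\frac{\lambda\|w_1\|^2}{2(1+\lambda)}-\lambda w_2-\frac{\lambda^2}{2}\Big).$$
Completing the squares shows that, for every $u$, the product $g_\lambda(\cdot)\,p_{W\mid U}(\cdot\mid u)$ is exactly the density of
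$$\mathcal N\big((1+\lambda)u,\,(1+\lambda)\mathrm{Id}\big)\otimes\mathcal N\big(\|u\|^2/2-\lambda,\,1\big).\tag{1}$$
Weighting by $g_\lambda(W)$ therefore preserves the distribution of $U$, the treatment and outcome mechanisms, and the causal function. In the weighted population, $W_1/(1+\lambda)$ measures $U$ with noise variance $1/(1+\lambda)$. A related Gaussian post-selection is used in quantum optics (Fiurášek and Cerf, 2012).

This suggests a two-step estimator: reweight, then adjust for the proxy. Partition $[-4\lambda,4\lambda]^{k+1}$ into $O(\lambda^{2k+2})$ cubes $B$ of side at most $1/\lambda$. Let $\hat P$ be the empirical measure that gives each observation mass $g_\lambda(W)/n$. For binary $Y$, and with $0/0=0$, set
$$\hat\theta(x)=\sum_B\hat P(W\in B)\,\frac{\hat P(W\in B,X=x,Y=1)}{\hat P(W\in B,X=x)}.\tag{2}$$

Fix a link $b$ and exponents $\alpha\in[0,1]$ and $\beta\in(0,1]$. Consider all TP-SCMs with binary $X,Y$, standard Gaussian noise, any density of $U$ on $(0,1)^k$, and
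$$\tfrac14\le\pi\le\tfrac34,\qquad|\pi(1\mid u,w)-\pi(1\mid u',w)|\le\|u-u'\|^\alpha,\qquad|m_x(u)-m_x(u')|\le\|u-u'\|^\beta.$$
For $\alpha=0$ the middle condition is void. No smoothness in $w$ is assumed. Let $\mathcal R_n(b)$ be the minimax expected absolute error for the ACE over this class.

**Theorem 6 (the optimal rate over all smooth links).** For all sufficiently large $n$, the following hold.

1. For every $d$ and every $b\in C^2(\mathbb R^k,\mathbb R^d)$, we have $\mathcal R_n(b)\ge c\,(\log n)^{-(\alpha+\beta)/4}$, where $c$ does not depend on $n$.
2. For $b(u)=(u,\|u\|^2/2)$, we have $\mathcal R_n(b)\le C(\log n)^{-(\alpha+\beta)/4}$. The bound is attained by (2) with $\lambda$ a small multiple of $\sqrt{\log n}$, chosen without knowledge of $\alpha$ and $\beta$.

We prove Theorem 6 in Appendix F. For $\alpha=\beta=1$, the lower bound persists when $\pi$ and $m_x$ are infinitely differentiable in $u$, with derivative bounds that do not depend on $n$. Smoothness in $u$ therefore never improves the rate beyond $(\log n)^{-1/2}$. In Gaussian deconvolution, by contrast, the exponent grows with the smoothness (Fan, 1991).

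## 5 Application

Let $U$ be uniform on $(-1,1)$, let the noise be Gaussian, and let $\sigma$ be the logistic function. Take $\pi(1\mid u)=m_0(u)=\sigma(u)$ and $m_1(u)=\sigma(u+1)$. The functions $1,m_0,m_1$ are meromorphic with different poles, so they are linearly independent on every interval and Theorem 5 applies.

| Link $b(u)$ | Complete | Set $I$ | Length of $\bigcap_{\varepsilon>0}\mathcal J_\varepsilon$ |
|---|---|---|---|
| $(u,u)$ | yes | $(-1,1)$ | $1$ |
| $(u,u^3)$ | yes | $(-\frac12,\frac12)$ | $\frac12$ |
| $(u,u^2)$ | yes | $\emptyset$ | $0$ |

For the cubic link, the gap between the graph and its tangent at $u_0$ is $(u-u_0)^2(u+2u_0)$. It has constant sign on $(-1,1)$ exactly when $|u_0|\ge1/2$.

None of the four proxy mechanisms simulated by Vollmer et al. (2026) is anchored. Three combine a linear link with Gaussian noise, and the fourth has exponential noise with $d=k$.

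## 6 Discussion

A known error mechanism can compensate for an effect of the proxy on the treatment, but completeness does not decide when. The three links of Section 5 are all complete, and they respond to a weak edge in three different ways.

**Scope of the lower bounds.** Theorem 3 rules out a guarantee for all models. As Theorem 2 illustrates, individual models with rich outcomes may still be identifiable. The alternative models in Theorem 5 vary rapidly with $u$, and smoothness restrictions can shorten the interval. Theorem 6 shows a cost that remains under such restrictions.

**Extensions.** We have only treated finitely many treatment values. We also leave open the exact form of $\bigcap_{\varepsilon>0}\mathcal J_\varepsilon$ for nonlinear links with $d\ge k+2$.

## Appendix A. Anchoring Is Necessary and Sufficient

*Proof of Theorem 1.* (1) Let $M\in\mathcal M(M_0)$, and fix $x$ and a rational $y$. Let $F(u)$ and $F'(u)$ be the probabilities of $f_Y(u,x,N_Y)\le y$ in the two models. Suppose they differ on a subset of $A$ of positive probability. After exchanging the models if necessary, there are $0\le a<a'\le1$ and $S\subseteq A$ of positive probability with $F\le a$ and $F'\ge a'$ on $S$.

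The functions $e=P(X=x\mid W)$, $q=P(X=x,Y\le y\mid W)$ and $r=P(U\notin S\mid W)$ are the same in both models. Splitting according to whether $U\in S$, the first model gives $q\le ae+r$. The second gives $q\ge a'(e-r)\ge a'e-r$. Hence $r\ge(a'-a)\eta/2$ almost surely, which contradicts anchoring. The outcome distributions, and thus their means, agree almost everywhere on $A$.

(2) There are $S$ with $P(U\in S)>0$ and $\gamma\in(0,1)$ such that $h(w)=P(U\in S\mid W=w)\le1-\gamma$. Let $0<\varepsilon\le\gamma/2$ and take $m_0=1/2$ in both models. In $M_0$, let $\pi=1/2$ and $m_1=(1+1_S)/4$. In $M$, let
$$m_1=\frac14+\frac{1_S}{4(1-\varepsilon)},\qquad\pi(1\mid u,w)=\begin{cases}\dfrac{1-\varepsilon}{2},&u\in S,\\[2mm]\dfrac12+\dfrac{\varepsilon h(w)}{2(1-h(w))},&u\notin S.\end{cases}$$
All these probabilities lie in $[1/4,3/4]$. Given $W=w$, both models assign probability $1/2$ to $X=1$, probability $1/4$ to $(X,Y)=(0,1)$, and probability $(1+h(w))/8$ to $(X,Y)=(1,1)$. So $M\in\mathcal M(M_0)$, while the ACEs differ by $\varepsilon P(U\in S)/(4(1-\varepsilon))$. ∎

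## Appendix B. The Threshold for Discrete Confounders and Proxies

*Proof of Theorem 2.* Let $p\in\mathbb R^k$ be the distribution of $U$. Define the $d\times k$ matrices $A_x[w,u]=P(W=w,U=u,X=x)$ and the row-stochastic $k\times s$ matrices $B_x$ of outcome probabilities. We observe $P_x=A_xB_x$, and we know the matrix $A=\sum_xA_x$, which has rank $k$. The causal function is $\theta(x)=p^\top m_x$, where $m_x$ is $B_x$ times the vector of outcome values.

Any non-negative $A'_x$ and row-stochastic $B'_x$ with $\sum_xA'_x=A$ and $A'_xB'_x=P_x$ define a model in $\mathcal M(M_0)$. Excluding a null set, we assume that all entries of $A_x$ and $B_x$ are positive. Any $\ell-1$ of the matrices $A_x$ then range freely over an open set.

(1) The matrix $[A_1,\dots,A_\ell]$ has the same rank as $[A,A_2,\dots,A_\ell]$. For almost all models this rank is $\ell k$ and every $B_x$ has rank $k$. Equivalently, $[P_1,\dots,P_\ell]$ has rank $\ell k$.

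Each $P_x$ then has rank $k$, so in any equivalent model $A'_x$ has the same column space as $P_x$. These $\ell$ spaces form a direct sum. Hence $\sum_x(A'_x-A_x)=0$ forces $A'_x=A_x$, and then $B'_x=B_x$.

(2) Fix $x$, and suppose first that $d<\ell k$. The space $H=\{h:A^\top h\in\operatorname{span}(p)\}$ has dimension $d-k+1\le(\ell-1)k$. For almost all models, the only $h\in H$ with $A_j^\top h=0$ for all $j\ne x$ is therefore $h=0$. So the system
$$A_x^\top h=p,\qquad A_j^\top h=0\quad(j\ne x)$$
has no solution. By the Fredholm alternative, there are $v_j\in\mathbb R^k$ with $\sum_jA_jv_j=0$ and $p^\top v_x\ne0$.

For almost all models $m_x$ is not constant, so there is $\zeta$ with $\zeta^\top\mathbf 1=0$ and $\zeta^\top m_x\ne0$. Set
$$T_j=\mathrm{Id}+\varepsilon v_j\zeta^\top,\qquad A'_j=A_jT_j,\qquad B'_j=T_j^{-1}B_j.$$
We have $T_j\mathbf 1=\mathbf 1$ and $\sum_jA'_j=A$, so this is an equivalent model for small $\varepsilon>0$. It changes $\theta(x)$ by $-\varepsilon(p^\top v_x)(\zeta^\top m_x)/(1+\varepsilon\zeta^\top v_x)\ne0$.

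Suppose next that $s<k$, and fix $j\ne x$. For almost all models, $m_x$ is outside the column space of $B_j$. Choose $\zeta$ with $\zeta^\top B_j=0$ and $\zeta^\top m_x\ne0$. Since $B_j\mathbf 1=\mathbf 1$, we have $\zeta^\top\mathbf 1=0$. Thus $Z=\varepsilon\mathbf 1\zeta^\top$ satisfies $Z^2=0$, $Z\mathbf 1=0$ and $ZB_j=0$. Set
$$A'_x=A_x(\mathrm{Id}-Z),\qquad B'_x=(\mathrm{Id}+Z)B_x,\qquad A'_j=A_j+A_xZ,$$
and keep the other matrices. For small $\varepsilon>0$ this is an equivalent model, and it changes $\theta(x)$ by $\varepsilon\zeta^\top m_x\neq0$. ∎

## Appendix C. When the Error Mechanism Is Not Anchored

*Proof of Theorem 3.* It suffices to find a set of positive probability whose conditional probability given $W$ is at most a constant times that of a disjoint set. Let $Z=b(U)$.

(1) The derivative of $b$ is invertible at some point. Otherwise, the constant rank theorem at a point of maximal rank would contradict injectivity. Hence, on some open ball $B$ with centre $z_0$ and radius $\rho$, the law of $Z$ has a density bounded above and away from zero.

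Let $e_0$ be the centre of unimodality and let $\gamma=P(\|E-e_0\|<\rho/2)>0$. Choose $r\le\rho/8$ so that $E$ lies in every ball of radius $r$ with probability at most $\gamma/2$. Let $S$ be the open ball of radius $r$ around $z_0$. Fix $w$, and put $L(z)=p_E(w-z)$ and $z^*=w-e_0$.

If $\|z^*-z_0\|\le\rho/2$, then $\int_BL\ge\gamma$ and $\int_SL\le\gamma/2$.

Otherwise, let $H(z)=z+\kappa(z^*-z)$ with $\kappa=\rho/(4\|z^*-z_0\|)<1/2$. Then $H(S)\subseteq B\setminus S$, the Jacobian of $H$ is at least $2^{-d}$, and $L\circ H\ge L$ by unimodality.

In both cases $\int_{B\setminus S}L\ge2^{-d}\int_SL$. By Bayes' formula, $P(Z\in S\mid W)\le C\,P(Z\in B\setminus S\mid W)$.

(2) Take disjoint bounded sets $S,S'\subseteq\mathbb R^d$ that $Z$ hits with positive probability. The ratio $p_E(w-z)/p_E(w-z')$ is bounded uniformly over $w$, $z\in S$ and $z'\in S'$. Hence $P(Z\in S\mid W)\le C\,P(Z\in S'\mid W)$. ∎

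## Appendix D. Anchoring under Gaussian Noise

Let $\nu(du)=\exp(-b(u)^\top\Sigma^{-1}b(u)/2)\,P_U(du)$. This is a finite measure with a positive continuous density, and
$$P(U\in du\mid W=w)\ \propto\ e^{t^\top b(u)}\,\nu(du),\qquad t=\Sigma^{-1}w.\tag{3}$$
Let $V$ be the linear span of the differences $b(u)-b(u')$. Projecting $t$ orthogonally onto $V$ does not change (3), so we take $t\in V$. The probabilities in (3) are continuous in $w$, and $W$ has full support. The essential supremum in Definition 4 is therefore a supremum over $t$.

**Lemma 1.** For every non-empty compact $K\subseteq I$, there are closed balls $S_1,\dots,S_N\subseteq\mathcal U\setminus K$ and $\kappa>0$ such that every $t\in V$ has an index $i$ with
$$\min_{S_i}t^\top b\ \ge\ \max_Kt^\top b+\kappa\|t\|.\tag{4}$$

*Proof.* Let $t\in V$ be a unit vector. The maximum over $K$ is attained at a point whose image is in the relative interior of the convex hull. So $t^\top b$ is strictly larger at some point of $\mathcal U$, which lies outside $K$. By continuity, a positive gap persists on a ball around that point and for all nearby unit vectors. Cover the unit sphere by finitely many such neighbourhoods and rescale $t$. ∎

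*Proof of Theorem 4.* (1) The set $I$ is open, so it contains a closed ball $K$. By (3) and (4),
$$P(U\in K\mid W)\le\frac{\nu(K)}{\min_i\nu(S_i)}\,P(U\notin K\mid W).$$

(2) If $u_0\notin I$, some $t\ne0$ makes $t^\top b$ maximal at $u_0$. The first-order condition shows that $t$ is a multiple of $(\nabla\varphi(u_0),-1)$. Thus $\mathcal U\setminus I\subseteq A_+\cup A_-$, where $A_+$ is the set of $u_0$ such that
$$D(u):=\varphi(u)-\varphi(u_0)-\nabla\varphi(u_0)^\top(u-u_0)\ge0\quad\text{for all }u\in\mathcal U,$$
and $A_-$ is defined by the opposite inequality. By symmetry, it suffices to treat a set $S\subseteq A_+$ of positive measure.

Let $\varphi^*(p)=\sup_{u\in\mathcal U}(p^\top u-\varphi(u))$. A convex function is differentiable almost everywhere in the interior of its domain (Rockafellar, 1970, Theorem 25.5), and the boundary of that domain is a null set. Since $\nabla\varphi$ is a local diffeomorphism outside a null set, preimages of null sets under $\nabla\varphi$ are null. Also, $\nabla\varphi$ maps $A_+$ into the domain of $\varphi^*$.

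We can therefore choose a Lebesgue density point $u_0\in S$ such that $\nabla^2\varphi(u_0)$ is non-singular, hence positive definite, and $\varphi^*$ is differentiable at $p_0=\nabla\varphi(u_0)$. The supremum defining $\varphi^*(p_0)$ is attained at $u_0$, so $\nabla\varphi^*(p_0)=u_0$.

On a ball of small radius $r$ around $u_0$, we have $c\|u-u_0\|^2\le D(u)\le C\|u-u_0\|^2$. For all $u$ and small $q$, the definition of $\varphi^*$ gives
$$D(u)\ge q^\top u-\varphi^*(p_0+q)+\varphi^*(p_0)=q^\top(u-u_0)-o(\|q\|),$$
where the remainder does not depend on $u$. Taking $q$ of small fixed length in the direction of $u-u_0$ shows that $D\ge\delta>0$ outside the ball.

For $t=R(p_0,-1)$, the distribution (3) is proportional to $e^{-RD}\nu$. As $R\to\infty$, this measure has total mass at least $cR^{-k/2}$. Its mass outside $S$ is at most
$$e^{-R\delta}+CR^{-k/2}\int1\{u_0+v/\sqrt R\notin S\}\,e^{-c\|v\|^2}\,dv.$$
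The integral tends to zero because $u_0$ is a density point of $S$. Hence the conditional probability of $S$ tends to one.

For $\varphi(u)=\|u\|^2/2$, every tangent hyperplane supports $b(\mathcal U)$, so $I=\emptyset$. ∎

## Appendix E. The Identified Set under a Weak Edge

*Proof of Theorem 5.* Let $q(u)$ be the row vector of the four probabilities $P^{M_0}(X=x,Y=y\mid U=u)$.

(1) If $I$ is empty there is nothing to prove. Otherwise, fix a non-empty compact $K\subseteq I$, numbers $\tau_0,\tau_1\in(0,1)$ and a small $\rho>0$. We change the mechanisms on $K$, then restore the observed distribution through a weak edge outside $K$.

*Step 1: changing the model on $K$.* Define four types $j=(x,y)$. A unit of type $(x,y)$ receives treatment $x$ with probability $1-\rho$. Under treatment $x$, its outcome is $y$ with probability $1-\rho$. Under treatment $1-x$, its outcome has mean $\tau_{1-x}$.

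Let $T$ be the stochastic matrix whose row $T_j$ is the distribution of $(X,Y)$ for type $j$. As $\rho\to0$, we have $T\to\mathrm{Id}$. Since $q$ is bounded away from zero, $a(u)=q(u)T^{-1}$ is a probability vector for small $\rho$.

Partition $K$ into finitely many cells whose images under $b$ have diameter at most $r$. The measure $\nu$ has no atoms, so we can split each cell $L$ into four sets of $\nu$-measure $\int_La_j\,d\nu$. Assign the type $J(u)=j$ on the $j$th set. Then $q-T_J$ has $\nu$-integral zero on every cell. Hence the discrepancy
$$e(t)=\int_K\big(q(u)-T_{J(u)}\big)\,e^{t^\top b(u)}\,\nu(du)$$
has entries summing to zero and satisfies
$$\|e(t)\|\le Cr\|t\|\exp\big(\max_Kt^\top b\big).\tag{5}$$

*Step 2: restoring the observed distribution.* Outside $K$, keep the outcome mechanism of $M_0$. Given $w$, let $t$ be as in (3) and let $i$ be the first index satisfying (4). Put $v=(1,m_0,m_1)^\top$. On $S_i$, add $\xi_t(u)=\gamma_t^\top v(u)$ to the probability of treatment $1$, where $\gamma_t\in\mathbb R^3$ is chosen below. Elsewhere outside $K$, keep the treatment mechanism.

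In the unnormalised form (3), this changes the distribution of $(X,Y)$ given $W=w$ by $\Lambda(G_t\gamma_t)$, where
$$G_t=\int_{S_i}vv^\top e^{t^\top b}\,d\nu,\qquad\Lambda(z,z_0,z_1)=(z_0-z,\,-z_0,\,z-z_1,\,z_1).$$
The entries are ordered as $00,01,10,11$. The map $\Lambda$ is a linear bijection onto the vectors with sum zero. By linear independence, the smallest eigenvalue of $G_t$ is at least $c\exp(\min_{S_i}t^\top b)$.

Choose $\gamma_t=G_t^{-1}\Lambda^{-1}(e(t))$. This cancels the discrepancy exactly for every $w$. By (4) and (5),
$$|\xi_t|\le Cr\|t\|e^{-\kappa\|t\|}\le C'r,$$
with constants independent of $t$ and $r$. For small $r$, we obtain a model $M\in\mathcal M(M_0)$ of strength at most $\varepsilon$.

*Step 3: the causal effect.* As $r\to0$, we have $P(U\in K,J(U)=j)\to\mathbb E[a_j(U);U\in K]$, because $dP_U/d\nu$ is a uniformly continuous function of $b(u)$ on $K$. Next let $\rho\to0$, so that $a\to q$. Finally, let $K$ increase to $I$. Then $\mathrm{ACE}^M$ approaches
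$$\Delta+\mathbb E\big[q_{11}+\tau_1(q_{00}+q_{01})-q_{01}-\tau_0(q_{10}+q_{11});\ U\in I\big].$$
As $\tau_0$ and $\tau_1$ vary, these values fill the interior of $\mathcal J$. Since $\mathcal J_\varepsilon$ is closed, it contains $\mathcal J$.

(2) In all three cases $\mathcal U\setminus I$ is anchored, either because it is empty or by Theorem 4. Let $M_n\in\mathcal M(M_0)$ have strength at most $1/n$, and let $q^n(u)$ be the distribution of $(X,Y)$ given $U=u$ under $M_n$. In $M_n$, we have $q^n_{x1}\le m_x\le1-q^n_{x0}$ pointwise. By Theorem 1, its regressions agree with those of $M_0$ outside $I$. Hence
$$\Delta-\mathbb E[q^n_{01}+q^n_{10};U\in I]\ \le\ \mathrm{ACE}^{M_n}\ \le\ \Delta+\mathbb E[q^n_{00}+q^n_{11};U\in I].\tag{6}$$

Under $M_n$, the distribution of $(X,Y)$ given $(U,W)$ differs from $q^n(U)$ by at most $1/n$ in each entry. By observational equivalence, each entry of $\mathbb E[q^n(U)-q(U)\mid W]$ is at most $1/n$ in absolute value.

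Every weak-star limit point $q^\infty$ of $q^n$ in $L_\infty(P_U)$ therefore satisfies $\mathbb E[q^\infty(U)-q(U)\mid W]=0$. Completeness gives $q^\infty=q$. By weak-star compactness $q^n\to q$, so the bounds in (6) converge to the endpoints of $\mathcal J$. Every point of $\bigcap_{\varepsilon>0}\mathcal J_\varepsilon$ is a limit of such values $\mathrm{ACE}^{M_n}$, and so lies in $\mathcal J$. ∎

## Appendix F. The Optimal Estimation Rate

*Proof of Theorem 6(1).* We use the two-point method, with $U$ uniform. Choose $R=C_0\sqrt{\log n}$ so that $P(\|W\|>R)\le1/(2n)$. Put $r=R^{-1/2}$, and take $n$ large enough that $r<1/4$. Write $u^\pm$ for $u$ with its first coordinate shifted by $\pm r$.

Let $f_w$ be the density of $U$ given $W=w$, with expectation $\mathbb E_w$. Up to a constant, $\log f_w=w^\top b-\|b\|^2/2$. For $\|w\|\le R$, its second derivatives are $O(R)=O(r^{-2})$, so its second difference with step $r$ is bounded. Hence
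$$f_w(u)\le C_1\max\{f_w(u^+),f_w(u^-)\}\qquad\text{for }u\in[\tfrac14,\tfrac34]^k,\tag{7}$$
with $C_1$ independent of $n$ and $w$.

*The outcome mechanisms.* Fix a smooth function $\chi_0\not\equiv0$ with values in $[0,1]$ and support in $[1/4,3/4]^k$. For a small constant $a>0$, define
$$z(u)=\operatorname{dist}(u_1,2r\mathbb Z),\qquad\chi=\chi_0\cdot(1-4z/r)_+,\qquad F=z+ar^{1+\alpha}\chi.$$
The function $F$ is $2$-Lipschitz with values in $[0,2r]$, and $\int\chi\ge c$ for small $r$. Since $z(u^\pm)=r-z(u)$, we have
$$|F(u^\pm)-F(u)|\ge r/4\qquad\text{whenever }\chi(u)>0.\tag{8}$$

Both models have $m_0=1/2$. The first has $\pi=1/2$ and $m_1=1/2+r^{\beta-1}z/8$. The second has $m_1=1/2+r^{\beta-1}F/8$. Both regressions satisfy the Hölder condition, because $\min(h,r)\le r^{1-\beta}h^\beta$. The two ACEs differ by at least $cr^{\alpha+\beta}$.

*The treatment mechanism of the second model.* For $\|w\|>R$, let $\pi=1/2$. For $\|w\|\le R$, put $G=F-\mathbb E_wF$ and $\psi=\operatorname{sign}(G)|G|^\alpha$, and let
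$$\pi(1\mid u,w)=\tfrac12-\kappa_w\big(\psi(u)-\mathbb E_w\psi\big),\qquad\kappa_w=\frac{ar^{1+\alpha}\,\mathbb E_w\chi}{2\,\mathbb E_w|G|^{1+\alpha}}.$$

To bound $\kappa_w$, let $H=|G|^{1+\alpha}f_w$. If $\chi(u)>0$, take the neighbour $u^\pm$ that attains the maximum in (7). By (8), $|G|\ge r/8$ at $u$ or at that neighbour. Therefore
$$(r/8)^{1+\alpha}f_w(u)\le H(u)+C_1H(u^+)+C_1H(u^-).$$
Integrating over $\{\chi>0\}$ gives $\kappa_w\le32(1+2C_1)a$. Also, $|\psi|\le1$ and $|\psi(u)-\psi(u')|\le2\|u-u'\|^\alpha$. For small $a$, the second model is thus in the class.

*Indistinguishability.* For $\|w\|\le R$, we have $\mathbb E_w\pi(1\mid U,w)=1/2$ and
$$\mathbb E_w[\pi(1\mid U,w)F]=\tfrac12\mathbb E_wF-\kappa_w\mathbb E_w|G|^{1+\alpha}=\tfrac12\mathbb E_wz.$$
The two distributions of $(W,X,Y)$ therefore coincide on $\{\|W\|\le R\}$, and the samples of size $n$ have total variation distance at most $1/2$. In one of the two models, any estimator has expected error at least a quarter of the difference of the ACEs. This is at least $c(\log n)^{-(\alpha+\beta)/4}$.

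For $\alpha=\beta=1$, we may instead take $z(u)=u_1$ and $\chi=\chi_0$. Then (8) still holds, $F$ is $2$-Lipschitz with values in $[0,1]$, and $\pi$ is affine in $F$. The same argument applies, and each $u$-derivative of $\pi$ and $m_1$ is bounded uniformly in $n$ and $w$. ∎

*Proof of Theorem 6(2).* Fix $x$ and let $\lambda\ge k$. Let $\tilde P$ be the distribution of $(U,W,X,Y)$ weighted by $g_\lambda(W)$, with expectation $\tilde{\mathbb E}$. Weighting does not change conditional distributions given $W$. By (1), it does not change the law of $U$ either, and
$$\tilde{\mathbb E}\Big\|U-\frac{W_1}{1+\lambda}\Big\|^2=\frac{k}{1+\lambda},\qquad\tilde P\big(W\notin[-4\lambda,4\lambda]^{k+1}\big)\le\frac C\lambda.\tag{9}$$
The second bound is Chebyshev's inequality.

*Bias.* Put $\bar m(w)=\mathbb E_wm_x(U)$ and $\bar\pi(w)=\mathbb E_w\pi(x\mid U,w)\ge1/4$. Then $\theta(x)=\tilde{\mathbb E}\,\bar m(W)$, and
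$$P(X=x,Y=1\mid W=w)=\bar\pi(w)\bar m(w)+\Gamma(w),$$
where $\Gamma(w)$ is the conditional covariance of $\pi(x\mid U,w)$ and $m_x(U)$.

Let $U'$ be a conditionally independent copy of $U$ given $W$. The Hölder conditions give $|\Gamma(w)|\le\frac12\mathbb E_w\|U-U'\|^{\alpha+\beta}$. By (9), $\tilde{\mathbb E}\|U-U'\|^2\le2k/\lambda$. Jensen's inequality then yields $\tilde{\mathbb E}|\Gamma(W)|\le C\lambda^{-(\alpha+\beta)/2}$.

The gradient of $\bar m$ is the conditional covariance of $m_x(U)$ and $b(U)$, which is bounded. So $\bar m$ varies by at most $C/\lambda$ on each cube $B$. Let $p_0,p_1,p_2$ be the $\tilde P$-probabilities of $\{W\in B\}$, $\{W\in B,X=x\}$ and $\{W\in B,X=x,Y=1\}$. Since $p_0\le4p_1$,
$$\Big|\frac{p_0p_2}{p_1}-\tilde{\mathbb E}[\bar m(W);W\in B]\Big|\le\frac{Cp_0}{\lambda}+4\,\tilde{\mathbb E}\big[|\Gamma(W)|;W\in B\big].$$
Summing over cubes and using (9), the population version of (2) is within $C\lambda^{-(\alpha+\beta)/2}$ of $\theta(x)$.

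*Sampling error.* On all cubes, $g_\lambda\le e^{C_2\lambda^2}$ with $C_2=8k+4$. The empirical versions $\hat p_i$ are unbiased, with standard deviation at most $e^{C_2\lambda^2}/\sqrt n$. Using $\hat p_2\le\hat p_1$ and $p_0\le4p_1$,
$$\Big|\frac{\hat p_0\hat p_2}{\hat p_1}-\frac{p_0p_2}{p_1}\Big|\le|\hat p_0-p_0|+4|\hat p_1-p_1|+4|\hat p_2-p_2|.$$
Altogether,
$$\mathbb E|\hat\theta(x)-\theta(x)|\le C\lambda^{-(\alpha+\beta)/2}+C\lambda^{2k+2}e^{C_2\lambda^2}n^{-1/2}.$$
Choose $\lambda^2=(\log n)/(4C_2)$, so that the second term is $O(n^{-1/5})$. Applying the bound to $x=0$ and $x=1$ proves the claim. ∎
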